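\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\expo}{Expo}
\DeclareMathOperator{\bern}{Bernoulli}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}

\title[Permute-and-Flip and Noisy Max from One Identity]{Permute-and-Flip Equals
Report-Noisy-Max with Exponential Noise: A Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Private Selection, Permute-and-Flip, Report Noisy Max}

\begin{document}

\begin{abstract}
Ding et al.\ showed that two private selection algorithms, permute-and-flip and
report noisy max with exponential noise, have the same output distribution. We
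give a simpler proof: each algorithm returns the position of the largest entry
of a random vector, and a one-line calculation shows that the two vectors are
identically distributed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many differentially private algorithms must at some point pick a good candidate
from a list whose scores depend on confidential data. The classical tools for
this step are the Exponential Mechanism \cite{mt} and Report Noisy Max
\cite{dr}. McKenna and Sheldon \cite{ms} introduced a third, Permute-and-Flip,
whose expected error never exceeds that of the Exponential Mechanism.

Ding et al.\ \cite[Theorem 5]{ding} then found that Permute-and-Flip has exactly
the output distribution of Report Noisy Max with exponential noise. Their proof
uses two intermediate algorithms and three lemmas, and Shekelyan and Loukides
\cite[Theorem A.5]{sl} later gave a shorter one. Both proofs work in two stages:
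they form a random set of surviving candidates, and then argue that, given this
set, the winner is uniform on it.

In this paper, we prove the equivalence without forming that set and without
conditioning. Writing $x^+=\max\{x,0\}$, we deduce it from an identity in
distribution that concerns one candidate at a time:
\[
\bigl(\expo(\lambda)-a\bigr)^+ \;\overset{d}{=}\;
\bern(e^{-\lambda a})\cdot\expo(\lambda) \qquad (a\ge 0),
\]
where the two factors are independent. Taking the argmax over candidates turns
the left side into Report Noisy Max and the right side into Permute-and-Flip.

Section \ref{sec:background} describes the two algorithms, and Section
\ref{sec:equivalence} contains the proof. Section \ref{sec:related} compares it
with earlier arguments, and Section \ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

Call two datasets \emph{neighbors} if one is obtained from the other by deleting
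one person's data.

\begin{definition}[Pure Differential Privacy \cite{dmns}]
Let $\varepsilon>0$. A randomized algorithm $M$ with finitely many outputs is
$\varepsilon$-differentially private if
$\pr{M(D)=\omega}\le e^{\varepsilon}\,\pr{M(D')=\omega}$ for all neighbors
$D,D'$ and all outputs $\omega$.
\end{definition}

An instance of \emph{private selection} consists of a dataset $D$, candidates
$\omega_1,\dots,\omega_k$, a privacy parameter $\varepsilon>0$, and a
real-valued quality function $q$. Its \emph{sensitivity} $\Delta>0$ bounds the
change in any score $q(D,\omega_i)$ when $D$ is replaced by a neighbor. The aim
is to privately output the index of a candidate with a high score. Throughout,
\[
\lambda=\frac{\varepsilon}{2\Delta},\qquad
q_*=\max_i q(D,\omega_i),\qquad
a_i=q_*-q(D,\omega_i)\ge 0 .
\]
We write $X\sim\expo(\lambda)$ if $\pr{X>t}=e^{-\lambda t}$ for all $t\ge0$.

\textbf{Report Noisy Max with exponential noise} (Algorithm \ref{alg:nm})
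perturbs every score and reports the leader. \textbf{Permute-and-Flip}
(Algorithm \ref{alg:pf}) gives every candidate a biased coin, inspects the coins
in random order, and reports the first head. A head exists because a best
candidate has $a_i=0$. Each coin is inspected at most once, so it makes no
difference whether it is flipped on inspection or in advance. All random draws
within each algorithm are independent.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An instance of private selection}
Draw $X_i\sim\expo(\lambda)$ for $i=1,\dots,k$\;
\Return $\argmax_i\,\bigl(q(D,\omega_i)+X_i\bigr)$\;
\caption{Report Noisy Max with Exponential Noise \cite{dr}}\label{alg:nm}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An instance of private selection}
\For{$i\in\{1,\dots,k\}$ in uniformly random order}{
  Draw $B_i\sim\bern(e^{-\lambda a_i})$\;
  \If{$B_i=1$}{\Return $i$\;}
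}
\caption{Permute-and-Flip \cite{ms}}\label{alg:pf}
\end{algorithm}

\section{The Equivalence}\label{sec:equivalence}

We begin with the identity, which is the familiar memoryless property of the
exponential distribution stated without conditioning.

\begin{lemma}\label{lem:identity}
Let $a\ge0$, and let $X\sim\expo(\lambda)$ and $B\sim\bern(e^{-\lambda a})$ be
independent. Then $(X-a)^+$ and $BX$ have the same distribution.
\end{lemma}

\begin{proof}
Both variables are nonnegative, and for every $t\ge0$,
\[
\pr{(X-a)^+>t}=e^{-\lambda(a+t)}=\pr{B=1}\,\pr{X>t}=\pr{BX>t}. \qedhere
\]
\end{proof}

It remains to recognize the two algorithms in the two sides of the identity.

\begin{theorem}\label{thm:main}
On every instance, Report Noisy Max with exponential noise (Algorithm
\ref{alg:nm}) and Permute-and-Flip (Algorithm \ref{alg:pf}) return identically
distributed indices.
\end{theorem}

\begin{proof}
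Let $X_i\sim\expo(\lambda)$ and $B_i\sim\bern(e^{-\lambda a_i})$, for
$i=1,\dots,k$, be mutually independent, and put
\[
Y_i=(X_i-a_i)^+,\qquad Z_i=B_iX_i .
\]
Almost surely each of the vectors $Y$ and $Z$ has a unique largest entry, and
that entry is positive: a best candidate has $Y_i=Z_i=X_i>0$, and positive
entries tie with probability zero.

Algorithm \ref{alg:nm} with noise $X_i$ returns $\argmax_i\,(q_*+X_i-a_i)$,
which is $\argmax_i Y_i$.

Run Algorithm \ref{alg:pf} with coins $B_i$, visiting the indices in decreasing
order of $X_i$. This order is uniformly random and independent of the coins, as
required, because the $X_i$ are i.i.d., continuous, and independent of the
coins. The first head visited is the head with the largest $X_i$, so the output
is $\argmax_i Z_i$.

Each of $Y$ and $Z$ has independent entries, so by Lemma \ref{lem:identity} the
two vectors have the same distribution. Hence so do $\argmax_i Y_i$ and
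$\argmax_i Z_i$.
\end{proof}

\section{Related Work}\label{sec:related}

Theorem \ref{thm:main} is due to Ding et al.\ \cite{ding}, and we borrow three
ideas from their proof: comparing noisy scores with $q_*$, using exponential
variables to choose among the heads, and memorylessness. They first replace
Permute-and-Flip by a uniform draw from the set of candidates whose noisy scores
reach $q_*$. Next they cap the noisy scores at $q_*$ and carry out the uniform
draw with a second round of noise. Finally they splice the two rounds together
and recover the law of the original noisy score by computing its distribution
function in two cases.

Our simplification comes from truncating on the opposite side. Capping from
above discards the excess over $q_*$, which decides the winner and must
therefore be rebuilt. Clipping from below keeps exactly this excess, $Y_i$, and
discards only values that cannot win. The product $Z_i$ does the same for
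Permute-and-Flip, since it forgets where the tails stood in the order. What
remains of the two algorithms is then identically distributed, and no
intermediate algorithm is needed.

The shortest earlier proof we know is that of Shekelyan and Loukides
\cite[Theorem A.5]{sl}. They change variables so that Report Noisy Max seeks the
smallest of several rescaled uniform variables, and they reject those beyond a
threshold set by $q_*$. They observe that the survivors are equally likely to
win, and match this with Permute-and-Flip. That route rests on three facts: the
survivors are distributed like the set of heads; given the survivors, their
values are exchangeable, so the noisy winner is uniform among them; and given
the heads, the first one visited is uniform among them. Our proof needs neither
the change of variables nor the two conditional statements. Indeed, it never
determines the probability, conditional or otherwise, that any candidate wins.
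For the same reason, it does not use the formulas for the output probabilities
in \cite{ms}.

Generating a random order by sorting i.i.d.\ continuous variables is folklore.
It is routine, for example, in the study of random-order contention resolution
\cite[Appendix A.1]{mnv}.

The equivalence itself has been applied to private top-$k$ selection \cite{gjmr}
and to watermarking the output of language models \cite{zlw}.

\section{Conclusions}\label{sec:conclusions}

We gave a short, self-contained proof of the theorem of Ding et al., valid for
any finite list of candidates and arbitrary real scores, including tied ones.
Report Noisy Max penalizes a candidate by subtracting $a_i$ from an exponential
variable, while Permute-and-Flip sets such a variable to zero with probability
$1-e^{-\lambda a_i}$. The two penalties give the same distribution on the
positive half-line, and the winner always lies there.

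\end{document}
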